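# Vertical Approximation and the Entropy of Monotone Operators

Claude

*Autonomous unpublished manuscript*

We determine the order of the metric entropy, with and without bracketing, of the monotone operators from the unit cube of $\mathbb R^m$, $m\ge2$, into the unit ball. In $L^p$, $1\le p<\infty$, it is $\delta^{-\max\{m,\,p(m-1)/2\}}$, with no logarithmic factor even at the critical exponent. Subdifferentials of convex functions already have this order. The approach comes from the $\varepsilon$-subdifferential. For a Lipschitz convex function, an exact integral identity shows that its half-order growth, which may fail at a point, always holds in mean square. We combine estimates of this type with a covering theorem for nonexpansive maps, which contains the upper bounds of Kolmogorov–Tikhomirov for Lipschitz functions and of Bronshtein for convex bodies.

*Keywords:* Convex analysis, approximate subdifferential, monotone operator, metric entropy, bracketing

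## 1. Introduction

Let $f:\mathbb R^m\to\mathbb R$ be convex. In the *vertical* approach of C. Lemaréchal and J. Zowe [13], one fixes $x$ and studies $\partial_\varepsilon f(x)$ as a function of $\varepsilon$, through the quotients

$$V(x,d,\varepsilon):=\frac{[f'_\varepsilon(x;d)-f'(x;d)]^2}{2\varepsilon}\qquad\text{and}\qquad\frac{\Delta_H(\partial_\varepsilon f(x),\partial f(x))}{\sqrt{2\varepsilon}}.\tag{1.1}$$

F. Oustry [15] proved that the second quotient stays bounded as $\varepsilon\downarrow0$ exactly when $f(x+h)-f(x)-f'(x;h)=O(\|h\|^2)$. This *half-order growth condition* is a restriction: it fails at the origin for $\|x\|^{3/2}$. If we let first $x$ and then $f$ vary, two questions arise.

- Without any second-order assumption, is the map $\partial_\varepsilon f$ a neighbourhood of radius $\sqrt\varepsilon$ of the map $\partial f$, at least on average?
- How many such neighbourhoods are needed to cover all bounded subdifferentials, or all bounded monotone operators? That is, how much information describes such an operator to a given accuracy?

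The first question has an exact answer. If $f$ is Lipschitz, the integral of $V(\cdot,d,\varepsilon)$ over a line of direction $d$ does not depend on $\varepsilon$: it is the total mass of the second derivative of $f$ on that line. Consequently the second quotient in (1.1) is bounded in mean square on every cube.

Our main result answers the second question. Let $\mathcal M$ be the set of monotone operators from $[0,1]^m$ into the unit ball. For $m\ge2$ and $1\le p<\infty$, we prove that its covering and bracketing numbers in $L^p$ satisfy, as $\delta\downarrow0$,

$$\log N_p(\delta,\mathcal M)\asymp\log N_p^{[\,]}(\delta,\mathcal M)\asymp\begin{cases}\delta^{-m}&\text{if }p\le p_*:=\dfrac{2m}{m-1},\\[2mm]\delta^{-p(m-1)/2}&\text{if }p\ge p_*.\end{cases}\tag{1.2}$$

The same holds for the subdifferentials in $\mathcal M$. Thus monotone operators, which may jump and need not have a potential, have the same order of entropy as Lipschitz maps up to and including the exponent $p_*$.

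For $m=1$ the order $\delta^{-1}$ is classical ([3], [17, Theorem 2.7.5]). In higher dimension, the closest result known to us is due to F. Ancona, P. Cannarsa and K. T. Nguyen [2]. They obtained the bound $\delta^{-m}$ for monotone operators in $L^1$, without bracketing, and the order $\delta^{-m}$ for semiconcave functions in $W^{1,1}$. Their argument uses bounded variation. That property alone cannot give (1.2) for $p>m/(m-1)$, since characteristic functions of Lipschitz subgraphs have entropy of order $\delta^{-p(m-1)}$.

The entropy of convex functions themselves was found by E. M. Bronshtein [4]; see [10] for $L^p$ norms. By integration by parts, his theorem yields the covering numbers of gradients for $p\le2$. This gives neither brackets, nor the sharp order for $p>2$, nor operators without a potential. Functions increasing in each variable form a different class, with exponent $\max\{m,p(m-1)\}$ away from the critical case [9].

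We proceed as follows. The tools are collected in § 2, and the growth conditions in the mean are proved in § 3. The central step is § 4, where $\mathcal M$ is divided into few classes of vertically close operators. We deduce (1.2) in § 5. In § 6 we apply the results to the maximum eigenvalue function and to semiconcave functions.

We use the following notation.

- $B(x,r)$ is the closed Euclidean ball, $B:=B(0,1)$, $Q:=[0,1]^m$, and $e_1,\dots,e_m$ is the canonical basis.
- $\partial_\varepsilon f(x):=\{g: f(y)\ge f(x)+\langle g,y-x\rangle-\varepsilon\text{ for all }y\}$. Its support function is $f'_\varepsilon(x;\cdot)$, and $\Delta_H$ is the Hausdorff distance.
- $\mathcal M$ is the set of multifunctions $T:Q\rightrightarrows B$ with nonempty values such that $\langle v-w,x-y\rangle\ge0$ whenever $v\in T(x)$ and $w\in T(y)$.
- $\mathcal C$ is the set of $T\in\mathcal M$ of the form $\partial f|_Q$, with $f:\mathbb R^m\to\mathbb R$ convex.
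- $\|\cdot\|_p$ is the norm of $L^p(Q;\mathbb R^m)$, and $N_p(\delta,\mathcal A)$ is the least number of closed balls of radius $\delta$ of this space that cover $\mathcal A$.
- A *bracket* is a pair of measurable maps $l,u:Q\to\mathbb R^m$. It *contains* a multifunction $T$ if $l_i(x)\le v_i\le u_i(x)$ for all $i$, all $x\in Q$ and all $v\in T(x)$.
- $N_p^{[\,]}(\delta,\mathcal A)$ is the least number of brackets with $\|u-l\|_p\le\delta$ such that each $T\in\mathcal A$ is contained in one of them.
- $\asymp$ means that the ratio of the two sides stays between two positive constants.

## 2. Preliminary results

For a convex $f:\mathbb R^m\to\mathbb R$ and $\varepsilon>0$, we have [11, Theorem XI.2.1.1]

$$f'_\varepsilon(x;d)=\inf_{\tau>0}\frac{f(x+\tau d)-f(x)+\varepsilon}{\tau}.\tag{2.1}$$

Every $T\in\mathcal M$ is single-valued and continuous at almost every point of $Q$ (see [1]). Its selections are therefore Lebesgue measurable, and they define the same element of $L^p$.

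A map is *nonexpansive* if it is $1$-Lipschitz. The following change of variables is due to G. Minty [14].

**Lemma 2.1.** *Let $R=\sqrt m+1$. For each $T\in\mathcal M$ there is a nonexpansive map $F_T:B(0,R)\to B(0,R)$ such that $F_T(x+v)=x-v$ whenever $v\in T(x)$.*

**Proof.** We have

$$\|(x-v)-(y-w)\|^2-\|(x+v)-(y+w)\|^2=4\langle v-w,y-x\rangle.\tag{2.2}$$

Hence $x+v\mapsto x-v$ is a well-defined nonexpansive map from a subset of $B(0,R)$ into $B(0,R)$. Extend it by Kirszbraun's theorem and compose with the projection onto $B(0,R)$. □

Every quadratic form $q$, definite or not, satisfies

$$(1-\theta)q(z-z_0)+\theta q(z-z_1)=q(z-z_\theta)+\theta(1-\theta)q(z_0-z_1),\tag{2.3}$$

where $z_\theta:=(1-\theta)z_0+\theta z_1$. This identity also underlies the transportation formula for enlargements of monotone operators [6].

In the next lemma, the number of parts does not depend on the shape of the set.

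**Lemma 2.2.** *Let $Y\subset\mathbb R^n$ be nonempty and bounded, and let $\eta>0$. There is a partition of $Y$ into at most $(1+4/\eta)^{n+2}$ parts such that*

$$|P(t)-P(t')|\le\eta\sup_Y|P|$$

*for all $t,t'$ in the same part and all functions $P(t)=c_0+\langle b,t\rangle+c_1\|t\|^2$.*

**Proof.** The restrictions of these functions to $Y$, with the supremum norm, form a normed space $E$ of dimension at most $n+2$. The evaluations $P\mapsto P(t)$, $t\in Y$, lie in the unit ball of $E^*$. By comparison of volumes, this ball is covered by at most $(1+4/\eta)^{n+2}$ balls of radius $\eta/2$. Assign each $t$ to one ball containing its evaluation. □

## 3. Vertical growth conditions in the mean

In this section $m\ge1$. We treat first the two quotients (1.1), and then their counterparts for monotone operators.

### 3.1. Convex functions

For a Lipschitz convex $f:\mathbb R^m\to\mathbb R$ and a unit vector $d$, set

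$$\omega(d):=\lim_{t\to+\infty}\frac{f(td)+f(-td)}{t}.$$

This is the total increase of the slope of $f$ along any line of direction $d$.

**Theorem 3.1.** *Let $f:\mathbb R^m\to\mathbb R$ be convex and Lipschitz, and let $\|d\|=1$. For every $x\in\mathbb R^m$ and every $\varepsilon>0$,*

$$\int_{\mathbb R}V(x+td,d,\varepsilon)\,dt=\omega(d).\tag{3.1}$$

*As $\varepsilon\downarrow0$, the function $V(\cdot,d,\varepsilon)$ converges in the sense of distributions on $\mathbb R^m$ to the second distributional derivative of $f$ in the direction $d$.*

**Proof.** Put $\psi(t):=f(x+td)$, let $\psi'$ be its right derivative, and let $c_\pm:=\psi'(\pm\infty)$, so that $c_+-c_-=\omega(d)$. By (2.1), $g(t):=f'_\varepsilon(x+td;d)$ lies in $[\psi'(t),c_+]$, and

$$V(x+td,d,\varepsilon)=\frac1\varepsilon\int_{\psi'(t)}^{g(t)}(c-\psi'(t))\,dc.$$

Fix $c\in(c_-,c_+)$. The convex function $\psi_c(t):=\psi(t)-ct$ is coercive. Let $b(c)$ be its smallest minimizer, and let $b_\varepsilon(c)<b(c)$ be the unique point to its left where $\psi_c=\min\psi_c+\varepsilon$.

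We have $\psi'(t)<c$ exactly when $t<b(c)$. For such $t$, (2.1) shows that $c\le g(t)$ exactly when $\psi_c(t)\le\min\psi_c+\varepsilon$, that is, when $t\ge b_\varepsilon(c)$. Moreover,

$$\int_{b_\varepsilon(c)}^{b(c)}(c-\psi'(t))\,dt=\psi_c(b_\varepsilon(c))-\psi_c(b(c))=\varepsilon.$$

Fubini's theorem therefore gives, for every bounded continuous $\chi$,

$$\int_{\mathbb R}\chi(t)V(x+td,d,\varepsilon)\,dt=\int_{c_-}^{c_+}\left[\int_{b_\varepsilon(c)}^{b(c)}\chi(t)\,\frac{c-\psi'(t)}{\varepsilon}\,dt\right]dc,\tag{3.2}$$

where the inner integral is an average of $\chi$. Taking $\chi=1$ proves (3.1).

As $\varepsilon\downarrow0$, $b_\varepsilon(c)$ tends to $b(c)$, so (3.2) tends to $\int_{c_-}^{c_+}\chi(b(c))\,dc$. This is the integral of $\chi$ against the measure $\psi''$, because $b(c)\le t$ is equivalent to $c\le\psi'(t)$. Apply this to the restrictions of a test function to the lines $x+\mathbb Rd$, and integrate over $x\in d^\perp$. Dominated convergence applies by (3.1) and gives the second assertion. □

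Thus the vertical quotients recover the whole distributional Hessian, including its singular part. We now take the supremum over all directions inside the integral.

**Theorem 3.2.** *Let $f:\mathbb R^m\to\mathbb R$ be convex and Lipschitz, and let $K$ be a cube of side $\ell$ with edges parallel to the axes. For every $\varepsilon>0$,*

$$\frac1{\ell^m}\int_K\Delta_H(\partial_\varepsilon f(x),\partial f(x))^2\,dx\le\frac{4\varepsilon}{\ell}\sum_{i=1}^m\omega(e_i).\tag{3.3}$$

*The constant $4$ is optimal in every dimension.*

**Proof.** Almost every $x$ is a point of differentiability of $f$. At such a point, each $g\in\partial_\varepsilon f(x)$ satisfies

$$\|g-\nabla f(x)\|^2=\sum_i\langle g-\nabla f(x),e_i\rangle^2\le2\varepsilon\sum_i\big[V(x,e_i,\varepsilon)+V(x,-e_i,\varepsilon)\big].$$

By (3.1), the integral of $V(\cdot,\pm e_i,\varepsilon)$ over $K$ is at most $\ell^{m-1}\omega(e_i)$. This gives (3.3).

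For $f(x)=|x_1|$, the Hausdorff distance is $\min\{2,\varepsilon/|x_1|\}$ when $x_1\ne0$. With $K=[-\frac12,\frac12]^m$ and $\varepsilon\le1$, the two sides of (3.3) are $8\varepsilon-4\varepsilon^2$ and $8\varepsilon$. □

The same example shows that the second quotient in (1.1) need not be bounded in $L^p(K)$ for any $p>2$. A related horizontal estimate, $\int_K[\operatorname{diam}\partial f(B(x,r))]^2dx=O(r)$, is proved in [7]. Combined with the Brøndsted–Rockafellar theorem, it gives the order $\varepsilon^{2/3}$ in (3.3).

### 3.2. Monotone operators

For $T\in\mathcal M$, $p\ge2$, $\gamma>0$ and $x\in Q$, define

$$T^{\gamma,p}(x):=\big\{v\in B:\ \langle v-w,y-x\rangle\,\|v-w\|^{p-2}\le\gamma\ \text{ for all }y\in Q,\ w\in T(y)\big\}.$$

This set contains $T(x)$. The multifunction $T^\varepsilon:=T^{\varepsilon,2}$ is the $\varepsilon$-enlargement of [5], intersected with $B$. For $p>2$, the tolerated violation of monotonicity decreases as $v$ and $w$ move apart. This is what allows us to pass the exponent $2$.

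**Lemma 3.3.** *Let $\varphi:[0,1]\to[-1,1]$ be nondecreasing, let $p\ge2$ and $\gamma>0$, and set*

$$u(x):=\min\Big\{1,\ \inf_{0<\tau\le1-x}\big[\varphi(x+\tau)+(\gamma/\tau)^{1/(p-1)}\big]\Big\}.\tag{3.4}$$

*Then $u\ge\varphi$ and $\int_0^1(u-\varphi)^p\,dx\le4^p\gamma$.*

**Proof.** Monotonicity gives $u\ge\varphi$. It also allows us to restrict the infimum to rational $\tau$, so $u$ is measurable. For $c\in(-1,1)$, put

$$X_c:=\{x:\ \varphi(x)<c<\tfrac12(\varphi(x)+u(x))\}.$$

If $x<y$ both belong to $X_c$, then

$$c-\varphi(x)<u(x)-c<u(x)-\varphi(y)\le\Big(\frac\gamma{y-x}\Big)^{1/(p-1)}.$$

Hence the integral of $(c-\varphi)^{p-1}$ over $X_c\cap[x,y]$ is at most $(y-x)(c-\varphi(x))^{p-1}\le\gamma$. By exhaustion, the same bound holds for the integral over $X_c$. Fubini's theorem gives

$$\int_0^1\Big(\frac{u-\varphi}2\Big)^pdx=p\int_{-1}^1\int_{X_c}(c-\varphi(x))^{p-1}\,dx\,dc\le2p\gamma\le2^p\gamma.\qquad\square$$

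**Proposition 3.4.** *Let $T\in\mathcal M$, $p\ge2$ and $\gamma>0$. Then $T^{\gamma,p}$ is contained in a bracket $l,u:Q\to[-1,1]^m$ with $\|u-l\|_p\le8m\,\gamma^{1/p}$.*

**Proof.** Choose a selection $\varphi$ of $T$. Its coordinate $\varphi_i$ is nondecreasing on each segment of $Q$ parallel to $e_i$. Define $u_i$ by applying (3.4) to $\varphi_i$ on these segments. It is measurable on $Q$, again because rational $\tau$ suffice.

Let $v\in T^{\gamma,p}(x)$, and let $y=x+\tau e_i\in Q$ with $\tau>0$. If $v_i>\varphi_i(y)$, then

$$\tau(v_i-\varphi_i(y))^{p-1}\le\langle v-\varphi(y),y-x\rangle\,\|v-\varphi(y)\|^{p-2}\le\gamma.$$

Since also $v_i\le1$, we get $v_i\le u_i(x)$. By Lemma 3.3 and Fubini's theorem, the $L^p$ norm of $u_i-\varphi_i$ is at most $4\gamma^{1/p}$. The same construction for $-\varphi_i$ in the direction $-e_i$ gives $-l_i$. It remains to add the $2m$ estimates. □

## 4. Vertical coverings

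From now on $m\ge2$, and

$$p_*=\frac{2m}{m-1},\qquad a:=p_*-2=\frac2{m-1}\in(0,2].$$

We work with the nonexpansive maps of Lemma 2.1. Sampling in the variable $x+v$ is the analogue of R. M. Dudley's device [8] of sampling a convex body by projecting a net of a surrounding sphere. To avoid logarithmic losses, we halve the error step by step. At each step we record a bounded amount of information at $O(\delta^{-m})$ points, chosen according to what is already known.

### 4.1. Splitting a family of nonexpansive maps

Fix $n\ge1$, $R>0$ and $D:=B(0,R)\subset\mathbb R^m$. For $z=(s,t)\in\mathbb R^m\times\mathbb R^n$, put

$$q(z):=\|t\|^2-\|s\|^2.$$

A map is nonexpansive exactly when $q(z-z')\le0$ for all $z,z'$ in its graph.

Let $\mathcal F$ be a nonempty family of nonexpansive maps from $D$ to $\mathbb R^n$, and let $Z$ be the union of their graphs. We call $\mathcal F$ *$\delta$-thin* if

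$$q(z-z')\,\|t-t'\|^a\le\delta^{p_*}\quad\text{for all }z=(s,t),\ z'=(s',t')\in Z.\tag{4.1}$$

Since $q(z-z')\le\|t-t'\|^2$, this implies

$$q(z-z')\le\delta^2,\qquad\text{and hence}\qquad\|t-t'\|\le\|s-s'\|+\delta.\tag{4.2}$$

Throughout this subsection, $\mathcal F$ is $\delta$-thin and $0<\delta\le2R$. For integers $k\ge0$, set

$$r_k:=2^{k-1}\delta,\qquad\varepsilon_k:=\delta^{p_*}r_k^{-a},\qquad h_k:=\sqrt{\varepsilon_k}/48.$$

The sequence $(\varepsilon_k)$ decreases, and $\sqrt{\varepsilon_k}\le2\delta\le4r_k$. We have

$$r_k\,\varepsilon_k^{(m-1)/2}=\delta^m,\qquad h_k\le\min\{\delta,r_k/12\},\qquad r_k\le\delta\le\sqrt{\varepsilon_k}\ \text{ if }k\le1.\tag{4.3}$$

The first relation is the reason for the value of $p_*$.

A pair $z_0=(s_0,t_0)$, $z_1=(s_1,t_1)$ of points of $Z$ is *bad* if

$$q(z_0-z_1)\,\|t_0-t_1\|^a>(\delta/2)^{p_*}.$$

Then $\|t_0-t_1\|>\delta/2$, and the *level* of the pair is the integer $k\ge0$ such that $r_k<\|t_0-t_1\|\le2r_k$. From $q(z_0-z_1)>0$ and (4.2), we get

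$$\|s_0-s_1\|\le2r_k,\qquad\text{and}\qquad\|s_0-s_1\|>r_k/2\ \text{ if }k\ge2.\tag{4.4}$$

The *central points* of the pair are the points $z_\theta=(s_\theta,t_\theta):=(1-\theta)z_0+\theta z_1$ with $\frac13\le\theta\le\frac23$. Since $q(z_0-z_1)>2^{-2-2a}\varepsilon_k\ge\varepsilon_k/64$, we have for these $\theta$

$$\theta(1-\theta)\,q(z_0-z_1)\ge\varepsilon_k/288.\tag{4.5}$$

The *tube* of the pair is the set of $s\in\mathbb R^m$ such that $\|s-s_\theta\|<h_k$ for some central point. Let $U_k$ be the union of the tubes of all bad pairs of level $k$. It is an open subset of $B(0,3R)$.

**Lemma 4.1.** *Let $z_\theta$ be a central point of a bad pair $(z_0,z_1)$ of level $k$. If $z=(s,t)\in Z$ and $\|s-s_\theta\|\le r_k/12$, then*

$$q(z-z_j)\le144\,\varepsilon_k\quad\text{for }j=0,1.$$

**Proof.** For $k\le1$, use (4.2) and $\delta^2\le\varepsilon_k$. Let $k\ge2$. By (4.4), $\|s-s_j\|\ge r_k/6-r_k/12=r_k/12$. If $q(z-z_j)>0$, then $\|t-t_j\|>r_k/12$, and (4.1) gives $q(z-z_j)\le12^a\varepsilon_k\le144\,\varepsilon_k$. □

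There may be about $\log(R/\delta)$ levels. The next lemma keeps this factor out of the final estimate.

**Lemma 4.2.** *Each point of $\mathbb R^m$ belongs to at most $9m$ of the sets $U_k$.*

**Proof.** Since $17/a=\frac{17}2(m-1)$, it suffices to show that $U_k\cap U_{k'}=\emptyset$ when $k'-k\ge17/a$. Suppose otherwise. There are then bad pairs $(z_0,z_1)$ of level $k$ and $(z'_0,z'_1)$ of level $k'$, with central points $z_\theta$ and $z'_{\theta'}$, such that

$$\|s_\theta-s'_{\theta'}\|\le h_k+h_{k'}\le2h_k.$$

Note that $k'-k\ge6$. By (4.3) and (4.4),

$$\|s_i-s'_{\theta'}\|\le2r_k+2h_k\le3r_k\le r_{k'}/12\quad\text{for }i=0,1.$$

Lemma 4.1, applied to the pair of level $k'$, gives $q(z_i-z'_j)\le144\,\varepsilon_{k'}$ for all $i,j\in\{0,1\}$.

Average these four inequalities, with weights $(1-\theta,\theta)$ in $i$ and $(1-\theta',\theta')$ in $j$. Using (2.3) twice and then (4.5), we obtain

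$$\begin{aligned}144\,\varepsilon_{k'}&\ge q(z_\theta-z'_{\theta'})+\theta(1-\theta)q(z_0-z_1)+\theta'(1-\theta')q(z'_0-z'_1)\\&\ge-4h_k^2+\frac{\varepsilon_k}{288}=\frac{\varepsilon_k}{576}.\end{aligned}$$

But $\varepsilon_k/\varepsilon_{k'}=2^{a(k'-k)}\ge2^{17}>144\cdot576$, a contradiction. □

**Lemma 4.3.** *There is a set $\Sigma\subset D$ with at most $C_m(R/\delta)^m$ points that meets the tube of every bad pair. The constant $C_m$ depends only on $m$.*

**Proof.** For $k\ge0$ and $1\le i\le m$, consider the rectangular lattice with step $r_k/(48\sqrt m)$ in the direction $e_i$ and step $h_k/\sqrt m$ in the other coordinate directions. By (4.3), its cell has volume

$$v_0:=(48\sqrt m)^{-m}\delta^m,$$

whatever $k$ is. The number of points of a translate of this lattice in $U_k$, averaged over translations by the points of a cell, is $\operatorname{vol}(U_k)/v_0$. Choose a translate $\Lambda_{k,i}$ for which this number is at most the average. By Lemma 4.2, the set $\Sigma':=\bigcup_{k,i}(\Lambda_{k,i}\cap U_k)$ has at most

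$$\frac m{v_0}\sum_k\operatorname{vol}(U_k)\le\frac{9m^2}{v_0}\operatorname{vol}B(0,3R)=C_m(R/\delta)^m$$

points. Consider now a bad pair of level $k$.

(a) If $k\le1$, all the steps are at most $h_k/\sqrt m$, by (4.3). So $\Lambda_{k,1}$ has a point within $h_k/2$ of $s_{1/2}$.

(b) If $k\ge2$, the segment $[s_{1/3},s_{2/3}]$ has length greater than $r_k/6$. Some coordinate $i$ therefore varies along it by more than $r_k/(6\sqrt m)$. Hence, for some $\theta\in[\frac13,\frac23]$, the point $s_\theta$ has the same $i$-th coordinate as a point of $\Lambda_{k,i}$. Rounding the other coordinates gives a point of $\Lambda_{k,i}$ within $h_k/2$ of $s_\theta$.

In both cases the point found lies in the tube, hence in $U_k$, hence in $\Sigma'$. Let $\Sigma$ be the projection of $\Sigma'$ onto $D$. Projection does not increase the distance to $s_\theta\in D$, so $\Sigma$ also meets every tube. □

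**Proposition 4.4.** *Let $0<\delta\le2R$. A $\delta$-thin family can be partitioned into at most $\exp(C'_m\,n\,(R/\delta)^m)$ families which are $(\delta/2)$-thin, where $C'_m$ depends only on $m$.*

**Proof.** Take $\Sigma$ from Lemma 4.3. For $s\in\Sigma$, the set $Y_s:=\{F(s):F\in\mathcal F\}$ is bounded, by (4.2). Partition it by Lemma 2.2 with $\eta=10^{-6}$. Put two maps in the same class if, for every $s\in\Sigma$, their values lie in the same part of $Y_s$. The number of classes is at most $(1+4/\eta)^{(n+2)|\Sigma|}$, which has the required form.

Suppose that a class is not $(\delta/2)$-thin. It then contains maps $F_0,F_1$ whose graphs contain, respectively, the points $z_0,z_1$ of a bad pair, say of level $k$. Choose $s\in\Sigma$ and a central point $z_\theta$ with $\|s-s_\theta\|<h_k$, and set

$$P_j(t):=q\big((s,t)-z_j\big)=\|t-t_j\|^2-\|s-s_j\|^2,\qquad j=0,1.$$

By (2.3) and (4.5), for every $t$,

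$$(1-\theta)P_0(t)+\theta P_1(t)\ge-h_k^2+\frac{\varepsilon_k}{288}\ge\frac{\varepsilon_k}{576}.\tag{4.6}$$

Since $h_k\le r_k/12$, Lemma 4.1 gives $P_0,P_1\le144\,\varepsilon_k$ on $Y_s$. As $(1-\theta)/\theta\le2$, (4.6) then gives $P_1\ge-288\,\varepsilon_k$ on $Y_s$. Thus $\sup_{Y_s}|P_1|\le288\,\varepsilon_k$.

Each $F_j$ is nonexpansive, so $P_j(F_j(s))\le0$. The points $F_0(s)$ and $F_1(s)$ lie in the same part of $Y_s$, whence

$$P_1(F_0(s))\le P_1(F_1(s))+288\,\eta\,\varepsilon_k\le288\,\eta\,\varepsilon_k.$$

At $t=F_0(s)$, the left side of (4.6) is therefore at most $288\,\eta\,\varepsilon_k<\varepsilon_k/576$. This is a contradiction. □

### 4.2. The covering theorems

**Theorem 4.5.** *Let $m\ge2$, $n\ge1$ and $0<\delta\le R$. The nonexpansive maps from $B(0,R)\subset\mathbb R^m$ to $B(0,R)\subset\mathbb R^n$ can be partitioned into at most $\exp(Cn(R/\delta)^m)$ classes, with $C$ depending only on $m$, so that any two maps $F,F'$ of the same class satisfy*

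$$\|F(s)-F'(s')\|^{p_*}\le\|s-s'\|^{p_*}+\delta^{p_*}\quad\text{for all }s,s'\in B(0,R).\tag{4.7}$$

**Proof.** The whole family is $2R$-thin. Put $\delta_j:=2^{1-j}R$, and let $J$ be the first index with $\delta_J\le\delta/2$. Apply Proposition 4.4 with $\delta_0,\dots,\delta_{J-1}$ in turn, each time to every class already obtained. The final classes are $(\delta/2)$-thin, and the logarithm of their number is at most

$$C'_m\,n\sum_{j<J}(R/\delta_j)^m\le2C'_m\,n\,(2R/\delta)^m.$$

For $\tau\ge\sigma\ge0$, since $1<p_*/2\le2$, we have

$$(\tau^2-\sigma^2)\tau^a\le\tau^{p_*}-\sigma^{p_*}\le2(\tau^2-\sigma^2)\tau^a.\tag{4.8}$$

Take $\tau=\|F(s)-F'(s')\|$ and $\sigma=\|s-s'\|$. If $\tau\le\sigma$, then (4.7) is clear. Otherwise (4.8) gives $\tau^{p_*}-\sigma^{p_*}\le2(\delta/2)^{p_*}\le\delta^{p_*}$. □

With $s=s'$, we recover the Kolmogorov–Tikhomirov bound for Lipschitz functions [12]. With $\|s-s'\|=1$, we recover Bronshtein's bound for convex bodies [4], as follows.

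For a nonempty compact convex $K\subset B$, let $F_K:=\min\{\operatorname{dist}(\cdot,K),3\}$ on $B(0,3)$. Suppose that $F_K$ and $F_{K'}$ are in the same class, and that $s'\in K'$ is at distance $\rho>0$ from $K$. Moving $s'$ one unit further away from its projection onto $K$ gives a point $s$ with $F_K(s)=1+\rho$. Then (4.7) yields $\rho\le\delta^{p_*}$. So $\exp(C\rho_0^{-(m-1)/2})$ classes suffice for Hausdorff accuracy $\rho_0\le1$.

**Theorem 4.6.** *Let $m\ge2$ and $0<\delta\le1$. The set $\mathcal M$ can be partitioned into at most $\exp(C\delta^{-m})$ classes, with $C$ depending only on $m$, so that any two operators $T,T_0$ of the same class satisfy*

$$T(x)\subset T_0^{\delta^2}(x)\cap T_0^{\delta^{p_*},\,p_*}(x)\quad\text{for all }x\in Q.$$

**Proof.** Choose a map $F_T$ for each $T$ by Lemma 2.1, and classify these maps by Theorem 4.5. Let $v\in T(x)$ and $w\in T_0(y)$. We may assume that $\langle v-w,y-x\rangle>0$. Put

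$$\sigma:=\|(x+v)-(y+w)\|,\qquad\tau:=\|(x-v)-(y-w)\|.$$

By (2.2), $4\langle v-w,y-x\rangle=\tau^2-\sigma^2$. Hence $\tau>\sigma$, and $\|v-w\|\le(\sigma+\tau)/2\le\tau$. By (4.7) and (4.8),

$$(\tau^2-\sigma^2)\tau^a\le\delta^{p_*}.$$

This gives $\langle v-w,y-x\rangle\|v-w\|^a\le\delta^{p_*}$. It also gives $(\tau^2-\sigma^2)^{p_*/2}\le\delta^{p_*}$, and so $\langle v-w,y-x\rangle\le\delta^2$. □

## 5. The entropy of monotone operators

Theorem 4.6 counts the vertical neighbourhoods, and Proposition 3.4 measures them. Together they give the upper bound in our main result. The lower bound uses the classical construction by small bumps, as in [4] and [8].

**Theorem 5.1.** *Let $m\ge2$, $1\le p<\infty$ and $\alpha:=\max\{m,\,p(m-1)/2\}$. There are constants $c,C,\delta_0>0$, depending only on $m$ and $p$, such that for $0<\delta\le\delta_0$,*

$$c\,\delta^{-\alpha}\le\log N_p(\delta,\mathcal C)\le\log N_p(\delta,\mathcal M)\le\log N_p^{[\,]}(\delta,\mathcal M)\le C\,\delta^{-\alpha}.$$

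**Proof.** The two middle inequalities hold because $\mathcal C\subset\mathcal M$, and because an operator $T$ contained in a bracket $l,u$ satisfies $\|T-l\|_p\le\|u-l\|_p$.

[*Upper bound.*] Apply Theorem 4.6 with a parameter $\rho\le1$, and choose an operator $T_0$ in each class. By Proposition 3.4, applied to $T_0^{\rho^{p_*},p_*}$, the whole class is contained in one bracket $l,u:Q\to[-1,1]^m$ with

$$\|u-l\|_{p_*}\le8m\rho.$$

There are at most $\exp(C\rho^{-m})$ such brackets. If $p\le p_*$, take $\rho=\delta/(8m)$ and use Hölder's inequality. If $p>p_*$, then

$$\|u-l\|_p^p\le(2\sqrt m)^{p-p_*}(8m\rho)^{p_*}.$$

We may then take for $\rho$ a small constant multiple of $\delta^{p/p_*}$, and $mp/p_*=p(m-1)/2$.

[*Lower bound.*] Let $k\in\{m-1,m\}$. Fix a nonzero smooth $\psi:\mathbb R^k\to[0,1]$, with compact support in $(0,1)^k$, whose gradient and Hessian have norm at most $1$. For an integer $\nu\ge1$, put $h:=1/\nu$ and $I:=\{0,\dots,\nu-1\}^k$. For $\sigma\in\{0,1\}^I$, define

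$$g_\sigma(y):=\frac1{2k}\Big(\frac{\|y\|^2}2+h^2\sum_{j\in I}\sigma_j\,\psi(y/h-j)\Big).$$

The bumps have disjoint supports, so $g_\sigma$ is convex on $\mathbb R^k$. On $[0,1]^k$ we have $0\le g_\sigma\le1$ and $\|\nabla g_\sigma\|\le1$. By the Varshamov–Gilbert bound, there is a set $\Omega\subset\{0,1\}^I$ with at least $\exp(\nu^k/8)$ elements, any two of which differ in at least $\nu^k/4$ places. Let $\sigma\ne\sigma'$ belong to $\Omega$. Below, $c_1,c_2>0$ depend only on $m$ and $p$.

(a) Take $k=m$. Then $\nabla g_\sigma\in\mathcal C$, and

$$\|\nabla g_\sigma-\nabla g_{\sigma'}\|_p\ge\|\nabla g_\sigma-\nabla g_{\sigma'}\|_1\ge\frac{\nu^m}4\cdot\frac{h^{m+1}}{2m}\int\|\nabla\psi\|=c_1h.$$

(b) Take $k=m-1$, write $x=(y,x_m)$, and put $f_\sigma(x):=\frac12\max\{0,g_\sigma(y)-x_m\}$. Then $\partial f_\sigma|_Q\in\mathcal C$. The last partial derivative of $f_\sigma$ is $-\frac12$ below the graph of $g_\sigma$ and $0$ above it. Hence

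$$\|\nabla f_\sigma-\nabla f_{\sigma'}\|_p^p\ge2^{-p}\int_{[0,1]^{m-1}}|g_\sigma-g_{\sigma'}|\,dy\ge c_2h^2.$$

For small $\delta$, the mutual distances exceed $2\delta$ for a suitable $\nu\asymp\delta^{-1}$ in case (a), and for a suitable $\nu\asymp\delta^{-p/2}$ in case (b). A ball of radius $\delta$ then contains at most one of these operators, so $\log N_p(\delta,\mathcal C)\ge\nu^k/8$. The two cases give the orders $\delta^{-m}$ and $\delta^{-p(m-1)/2}$. □

It follows that $p_*$ cannot be replaced by a larger exponent $p$ in Theorem 4.5. Otherwise the proofs of Theorem 4.6 and of the upper bound would give $\log N_p(\delta,\mathcal M)=O(\delta^{-m})$.

We can also answer the second question of § 1 in its vertical form.

**Corollary 5.2.** *Let $m\ge2$. Let $N^{\rm vert}(\varepsilon)$ be the least number of operators $T_j\in\mathcal M$ such that the graph of each $T\in\mathcal M$ is contained in the graph of some $T_j^\varepsilon$. Then $\log N^{\rm vert}(\varepsilon)\asymp\varepsilon^{-m/2}$ as $\varepsilon\downarrow0$.*

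**Proof.** The upper bound is Theorem 4.6 with $\delta=\sqrt\varepsilon$. Proposition 3.4 with $p=2$ gives $N_2^{[\,]}(8m\sqrt\varepsilon,\mathcal M)\le N^{\rm vert}(\varepsilon)$, and the lower bound follows from Theorem 5.1. □

## 6. Applications

### 6.1. The maximum eigenvalue function

Let $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ be the eigenvalues of a symmetric $n\times n$ matrix $A$. Given symmetric matrices $A_0,\dots,A_m$, consider

$$f(x):=\lambda_1(A_0+x_1A_1+\dots+x_mA_m).\tag{6.1}$$

The pointwise vertical estimate for $\lambda_1$ in [15, Theorem 5.5] involves the inverse of the gap between the two largest distinct eigenvalues. In the mean, neither this gap nor the size of the matrices appears.

**Corollary 6.1.** *Let $m\ge2$.*

(i) *For $f$ as in (6.1), every cube $K$ of side $\ell$ with edges parallel to the axes, and every $\varepsilon>0$,*

$$\frac1{\ell^m}\int_K\Delta_H(\partial_\varepsilon f(x),\partial f(x))^2\,dx\le\frac{4\varepsilon}\ell\sum_{i=1}^m\big(\lambda_1(A_i)-\lambda_n(A_i)\big).$$

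(ii) *Let $\mathcal E$ be the set of operators $\partial f|_Q$, where $f$ is a $1$-Lipschitz function of the form (6.1) and $n$ is arbitrary. Then Theorem 5.1 holds with $\mathcal E$ in place of $\mathcal C$.*

**Proof.** [(i)] Apply Theorem 3.2, with $\omega(e_i)=\lambda_1(A_i)+\lambda_1(-A_i)$.

[(ii)] We have $\mathcal E\subset\mathcal C$, so it suffices to show that $\mathcal E$ is dense in $\mathcal C$ for $\|\cdot\|_p$. Let $\partial g|_Q\in\mathcal C$. Take a dense sequence $(y_j)$ in $Q$, and $v_j\in\partial g(y_j)$. The functions

$$f_n(x):=\max_{j\le n}\,[g(y_j)+\langle v_j,x-y_j\rangle]$$

are $1$-Lipschitz and have the form (6.1), with diagonal matrices. They converge to $g$ on $Q$. Their gradients therefore converge almost everywhere on $Q$ [16, Theorem 24.5], and so in $L^p$. □

### 6.2. Semiconcave functions

Let $\mathcal S$ be the set of $1$-Lipschitz functions $u:Q\to[-1,1]$ such that $u-\frac12\|\cdot\|^2$ is concave. Classes of this kind arise in the compactness theory of Hamilton–Jacobi equations. The case $p=1$ of the next result is due to [2].

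**Corollary 6.2.** *Let $m\ge2$ and $1\le p<\infty$. The logarithm of the least number of balls of radius $\delta$ in $W^{1,p}((0,1)^m)$ that cover $\mathcal S$ has order $\delta^{-\max\{m,\,p(m-1)/2\}}$ as $\delta\downarrow0$.*

**Proof.** For $u\in\mathcal S$, the function $(\frac12\|\cdot\|^2-u)/(\sqrt m+1)$ is convex and $1$-Lipschitz on $Q$. It has an extension to $\mathbb R^m$ with the same two properties. Theorem 5.1 thus divides $\mathcal S$ into $\exp(O(\delta^{-\alpha}))$ classes in which gradients differ by $O(\delta)$ in $L^p$. Divide each class into $O(1/\delta)$ parts in which the means $\int_Qu$ differ by at most $\delta$. By the Poincaré inequality, each part has diameter $O(\delta)$ in $W^{1,p}$.

Conversely, if $\partial f|_Q\in\mathcal C$, then $(f(0)-f)/\sqrt m$ belongs to $\mathcal S$. The lower bound of Theorem 5.1 therefore applies. □

## 7. Conclusion

At a single point, half-order vertical growth is equivalent to a second-order assumption on the function [15]. In mean square it holds for every Lipschitz convex function, and it persists for the enlargements of bounded monotone operators (§ 3). Enlargements are also the right sets for covering these operators: counting them (§ 4) gives the exact order of the entropy in $L^p$ for every $m\ge2$ and $1\le p<\infty$.

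Two matters are left open. We have not determined how the constants of Theorem 5.1 depend on $m$. Also, the sample points of Lemma 4.3 depend on the whole family being split, so the proof does not provide an efficient procedure for encoding a given operator.
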